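# NEAR-OPTIMAL ORACLE COMPLEXITY OF CONTINUAL WORST-TASK MINIMAX OPTIMIZATION WITH CONVEX LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Convex Lipschitz losses $f_1,\dots,f_n$ arrive one at a time, and after each arrival a learner must solve $\min_x\max_{j\le i}f_j(x)$ to accuracy $\epsilon$. This is the continual minimax problem in which no single task may be forgotten. We determine its dimension-free incremental first-order oracle complexity up to logarithmic factors. The result is joint in $n$, $\epsilon$, the Lipschitz, smoothness and strong convexity constants, and the total rise of the optimal value. For example, take $1$-Lipschitz losses on a set of unit diameter, a rise of at most $1$, and $n\ge1/\epsilon$. The complexity is then
$$\tilde\Theta\big(\min\{n^{5/3}\epsilon^{-1},\;n\epsilon^{-3}\}+\epsilon^{-3}\big).$$
The upper bound comes from an accelerated level method that keeps its progress when a task arrives. It always returns a pair with duality gap at most $\epsilon$, even on adaptively chosen streams. The lower bound applies to all randomized algorithms on fixed streams. It needs high dimension, a condition measure above an absolute constant, and two mild parameter restrictions in the strongly convex case. Only oracle calls are counted, not arithmetic operations.

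## 1 INTRODUCTION

A continual learner has to absorb new tasks without losing old ones. Mavrothalassitis et al. (2024) made this a question of oracle complexity by asking for an approximate minimizer of every prefix average $\frac1i\sum_{j\le i}f_j$. Anonymous (n.d.) carried the question over to minimax objectives, with robust and fair learning as applications, and asked for lower bounds on stochastic methods. For smooth, strongly convex or strongly-convex-strongly-concave components, both works need $\tilde{\mathcal O}(n\epsilon^{-1/3}+\epsilon^{-1/2})$ incremental first-order oracle (IFO) calls, with the other parameters fixed.

The stated purpose of this framework is a model that serves old and new data equally well. An average does not ensure that, since it can stay small while individual tasks are lost entirely. We therefore let the maximizing player choose the task. At stage $i\in[n]$ the problem is

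$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y_i}\sum_{j=1}^iy_jf_j(x)=\min_{x\in\mathcal X}F_i(x),\qquad F_i:=\max_{j\le i}f_j,\tag{1}$$

where $\mathcal Y_i$ is the probability simplex in $\mathbb R^i$.

The methods for averages rely on the solution moving by $\mathcal O(1/i)$ at stage $i$. This fails for Problem (1), where one task can move the solution by a constant distance at any stage. Two standard strategies remain:

- **Re-solve every stage with an accelerated method.** The cost is quadratic in $n$.
- **Project onto violated cuts, as the perceptron does.** Progress carries over between stages and the cost is linear in $n$, but acceleration is lost.

We show how much acceleration can be kept across stages, and we prove that no algorithm keeps more. With the parameters of Section 3, the IFO complexity of Problem (1) is, up to logarithmic factors,

$$\mathsf Q:=n\min\{W,\;n^{2/3}W^{1/3}\}+\min\{HK^2,\;n\sqrt{H\varkappa}\}.\tag{2}$$

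Here $K^2$ and $\varkappa$ are the nonsmooth and smooth condition measures. The number $H$ bounds, up to a constant, how often the optimal value can rise by $\epsilon$, and $W=H\min\{K^2,\varkappa\}$.

Corollary 5.5 gives the upper bound. Theorem 5.6 gives the lower bound in polynomially large dimension, provided $\min\{K^2,\varkappa\}$ exceeds an absolute constant. Under strong convexity it also assumes $\mu D\le G/2$ and that the optimal value may rise by at least $\epsilon$. Tables 1 and 2 list special cases. All our theorems concern Problem (1), not the prefix average.

Table 1: IFO complexity for nonsmooth convex losses with $G=D=1$ and small $\epsilon$. The optimal value rises by at most $\Delta$.

| METHODS | $\Delta=0$ | $\Delta=1$, $n\ge1/\epsilon$ | REFERENCE |
|---|---|---|---|
| Re-solving | $\tilde{\mathcal O}(n^2\epsilon^{-2/3}+n\epsilon^{-2})$ | $\tilde{\mathcal O}(n^2\epsilon^{-2/3}+n\epsilon^{-2})$ | Asi et al. (2021) |
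| Projection | $\tilde{\mathcal O}(n\epsilon^{-2})$ | $\tilde{\mathcal O}(n\epsilon^{-3})$ | Theorem 5.2 |
| Optimal | $\tilde\Theta(\min\{n^{5/3}\epsilon^{-2/3},n\epsilon^{-2}\}+\epsilon^{-2})$ | $\tilde\Theta(\min\{n^{5/3}\epsilon^{-1},n\epsilon^{-3}\}+\epsilon^{-3})$ | Corollary 5.5, Theorem 5.6 |

Table 2: The same comparison when the losses are also $1$-smooth.

| METHODS | $\Delta=0$ | $\Delta=1$, $n\ge1/\epsilon$ | REFERENCE |
|---|---|---|---|
| Re-solving | $\tilde{\mathcal O}(n^2\epsilon^{-1/3}+n\epsilon^{-2})$ | $\tilde{\mathcal O}(n^2\epsilon^{-1/3}+n\epsilon^{-2})$ | Carmon et al. (2024) |
| Projection | $\tilde{\mathcal O}(n\epsilon^{-1})$ | $\tilde{\mathcal O}(n\epsilon^{-2})$ | Theorem 5.2 |
| Optimal | $\tilde\Theta(\min\{n^{5/3}\epsilon^{-1/3},n\epsilon^{-1}\}+\min\{\epsilon^{-2},n\epsilon^{-1/2}\})$ | $\tilde\Theta(\min\{n^{5/3}\epsilon^{-2/3},n\epsilon^{-2}\})$ | Corollary 5.5, Theorem 5.6 |

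**Paper Organization** Section 2 discusses earlier work and Section 3 fixes the model. Section 4 describes the algorithms, Section 5 states the upper and lower bounds, and Section 6 draws consequences. The appendix contains all proofs.

## 2 RELATED WORK

### 2.1 CONTINUAL/INCREMENTAL LEARNING

Per-task guarantees are an established goal in continual learning. Lopez-Paz & Ranzato (2017) impose one constraint for each past task. Evron et al. (2022) relate forgetting in realizable regression to alternating projections. Chen et al. (2022) prove that a one-pass PAC learner that is accurate on every task needs memory linear in the number of tasks. We allow old tasks to be revisited and ask how many visits are needed.

The IFO model for continual optimization, and the practice of refreshing a full snapshot only occasionally, come from Mavrothalassitis et al. (2024) and Anonymous (n.d.). Vyas & Bullins (2026) study cumulative saddle points through regret. Reusing a potential while constraints accumulate is familiar from relaxation methods (Agmon, 1954; Motzkin & Schoenberg, 1954) and from partially dynamic linear programming (Bhattacharya et al., 2023). Our unaccelerated method is an instance of that idea.

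### 2.2 MINIMIZING THE MAXIMAL LOSS

The closest work treats a single instance of Problem (1). Carmon et al. (2021) combined ball acceleration (Carmon et al., 2020) with the stability of softmax weights on small balls. They also proved an $\Omega(n\epsilon^{-2/3})$ lower bound by scattering a chain among the losses. Asi et al. (2021) reached $\tilde{\mathcal O}(n\epsilon^{-2/3}+\epsilon^{-2})$, and Carmon et al. (2024) reached $\tilde{\mathcal O}(n\epsilon^{-1/3}+\epsilon^{-2})$ for smooth losses.

We use softmax stability and the scattered chain, together with several other known tools:

- level methods (Lemaréchal et al., 1995);
- acceleration by contracting the objective (Lan, 2015; Doikov & Nesterov, 2020);
- the one-step analysis of dual coordinate ascent and incremental minorant methods (Shalev-Shwartz & Zhang, 2013; Mairal, 2015);
- the maximum-of-coordinates instance (Nemirovski & Yudin, 1983), its local smoothing (Guzmán & Nemirovski, 2015), and random rotations (Woodworth & Srebro, 2016).

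Our contributions are an accelerated scheme whose potential is shared by many stages, and hard streams that prevent an algorithm from doing the work of later stages in advance.

## 3 NOTATIONS AND ASSUMPTIONS

Norms are Euclidean. We write $\mathbb B(a,s)$ for a closed ball, $\Pi_P$ for the projection onto $P$, and $F_i^*=\min_{\mathcal X}F_i$.

**Assumption 3.1.** *The set $\mathcal X\subset\mathbb R^d$ is convex and compact, with diameter at most $D$.*

**Assumption 3.2.** *Every $f_j:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex and $L$-smooth, and its subgradients at points of $\mathcal X$ have norm at most $G$. We allow $\mu=0$, and $L=\infty$ means that no smoothness is assumed.*

**Assumption 3.3.** *We have $F_n^*-F_1^*\le\Delta$, where $0\le\Delta\le GD$.*

If every loss has minimum zero on $\mathcal X$, Assumption 3.3 holds with $\Delta=GD$. If the losses also share a minimizer, it holds with $\Delta=0$.

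**Definition 3.4.** *At stage $i$, an IFO call selects $j\le i$ and $x\in\mathcal X$, and returns $f_j(x)$ and a subgradient $\nabla f_j(x)$. The algorithm knows $\mathcal X$ and the numerical parameters. It must output $\hat x_i\in\mathcal X$ before stage $i+1$ starts.*

**Definition 3.5.** *A point $\hat x\in\mathcal X$ is $\epsilon$-optimal at stage $i$ if $F_i(\hat x)\le F_i^*+\epsilon$. The duality gap of $(\hat x,\hat y)\in\mathcal X\times\mathcal Y_i$ is $F_i(\hat x)-\min_{x\in\mathcal X}\sum_j\hat y_jf_j(x)$.*

A duality gap of at most $\epsilon$ implies $\epsilon$-optimality. Our upper bounds control the gap, while our lower bound needs only $\epsilon$-optimality.

Let $\bar D=\min\{D,\sqrt{\epsilon/\mu}\}$, with $\bar D=D$ when $\mu=0$. The parameters in (2) are

$$K=\frac{G\bar D}{\epsilon},\quad\varkappa=\frac{L\bar D^2}{\epsilon},\quad\Lambda=\min\{K^2,\varkappa\},\quad H=\min\Big\{n,1+\frac\Delta\epsilon\Big\},\quad W=H\Lambda.$$

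We assume $n\ge4$ and $\Lambda\ge1$. A tilde hides powers of $\log(nGD/\epsilon)$.

A call at $x$ provides the *cut* $\ell_j(z;x)=f_j(x)+\langle\nabla f_j(x),z-x\rangle$. At any moment, let $\underline f_j(z)$ be the maximum of $\ell_j(z;x)+\frac\mu2\|z-x\|^2$ over the points $x$ at which $f_j$ has been queried. Put $\underline F=\max_j\underline f_j$. This function is known to the algorithm, is $\mu$-strongly convex, is at most $F_i$, and increases with time.

## 4 METHODOLOGY

### 4.1 THE ALGORITHM

The algorithm keeps a point $x$ and a certified lower bound $\mathrm{lb}$ on the optimal value. Its work is divided into *phases*, each of which may span many stages. A phase has a level $v$, a tolerance $\eta$, a radius $s$ and an *anchor* $a$. Its target set
$$U=\{u\in\mathcal X:\underline F(u)\le v\}$$
can only shrink. Progress of the anchor toward $U$ is therefore never undone by a new task.

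**Algorithm 1: Continual Level Method**

**Input:** $x\in\mathcal X$ and an integer $N$. Set $\mathrm{lb}\leftarrow f_1(x)-GD$. At each stage $i$:

1. If no phase is open, evaluate $F_i(x)$ and open a phase with
$$\eta=\tfrac13\max\{\epsilon,F_i(x)-\mathrm{lb}\},\quad v=\mathrm{lb}+\eta,\quad R^2=\min\{D^2,24\eta/\mu\},\quad s=R/\sqrt N,\quad a=x.$$
2. Run Algorithm 2 (**Option I**) or Algorithm 3 (**Option II**).
3. If the phase halts, set $\mathrm{lb}\leftarrow v$, close the phase, and go to step 1.
4. Otherwise, set $x$ to the returned point. If $3\eta>\epsilon$, close the phase and go to step 1.
5. Output $\hat x_i=x$ and $\hat y_i\in\arg\max_{y\in\mathcal Y_i}\min_{z\in\mathcal X}\sum_jy_j\underline f_j(z)$. Leave the phase open.

Both options change the anchor through one operation.

**Move$(P)$.** If $P$ is empty, or if this is the $N$-th move of the phase, the phase *halts* immediately. Otherwise set $a\leftarrow\Pi_P(a)$.

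We call a subroutine for step 2 *valid* if it has two properties:

- It returns only points of $\mathcal X$ with $F_i\le v+\eta$.
- It calls Move only on closed convex sets $P$ with $U\subseteq P\subseteq\mathcal X$ and $P\cap\mathbb B(a,s)=\emptyset$.

The first option uses only the cuts at the anchor.

**Algorithm 2: Lazy Projection**

1. Query at $a$ every task $j\le i$ not yet queried there.
2. Let $P=\{z\in\mathcal X:\ell_j(z;a)\le v\text{ for all }j\le i\}$.
3. If $P$ meets $\mathbb B(a,s)$, return a point of the intersection. Otherwise call Move$(P)$ and go to step 1.

### 4.2 ACCELERATION WITH CONTRACTION

Fix $\alpha\in(0,1]$. For the current phase and stage, define
$$\tau=\frac{\eta}{2\ln n},\qquad\gamma=\frac{\alpha\eta}{8},\qquad\sigma(t)=\tau\ln\Big(\frac1n\sum_{j\le i}e^{t_j/\tau}\Big).$$
We write $f=(f_1,\dots,f_i)$, and likewise for other families of functions.

The second option searches through the contracted losses $\varphi_j(z)=f_j((1-\alpha)w+\alpha z)$, where $w$ is a running iterate.

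**Algorithm 3: Contracted Search**

1. Set $w\leftarrow x$.
2. Evaluate $f(w)$. If $\sigma(f(w))\le v+\eta/2$, return $w$.
3. Set $\theta=(1-\alpha)\sigma(f(w))+\alpha v$ and run Algorithm 4.
4. If it returns a point $p$, set $w\leftarrow(1-\alpha)w+\alpha p$. If it returns a set $P$, call Move$(P)$. Go to step 2.

Cuts of $\varphi_j$ stay accurate over a radius $1/\alpha$ times larger than cuts of $f_j$. Accuracy of the cuts thus requires only about $\alpha^2W$ moves in total, instead of $W$. In exchange, a stage takes about $1/\alpha$ updates of $w$. The iterate $w$ is restarted at every stage, but the anchor is kept. Balancing $n/\alpha+\alpha^2W$ gives $n^{2/3}W^{1/3}$ passes over the tasks.

One pass describes the losses near the anchor only to accuracy $\tau$, whereas we need accuracy $\gamma$. The next routine closes this difference by querying one task at a time.

**Algorithm 4: Ball Test**

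1. For every $j\le i$, let $m_j$ be the cut of $\varphi_j$ at $a$.
2. Let $p$ and $M$ be the minimizer and the minimum over $\mathcal X\cap\mathbb B(a,s)$ of
$$\Psi_m(z)=\sigma(m(z))+\gamma\|z-a\|^2/s^2.$$
3. If $M>\theta+\gamma$, return the set $P=\{z\in\mathcal X:\sigma(m(z))\le\theta\}$.
4. With probability $1/n$, evaluate $\varphi(p)$ and return $p$ if $\sigma(\varphi(p))\le\theta+2\gamma$.
5. Let $q=\nabla\sigma(m(p))$, and draw $j$ with probability $\pi_j=\frac12(q_j+\frac1i)$. Replace $m_j$ by the maximum of $m_j$ and the cut of $\varphi_j$ at $p$. Go to step 2.

All auxiliary problems are convex programs built from stored cuts. They require no IFO calls, and we assume that they are solved exactly.

## 5 THEORETICAL ANALYSIS

Assumptions 3.1–3.3 are in force throughout. The upper bounds allow each loss to depend on the entire earlier execution. We begin with the outer loop.

**Lemma 5.1.** *With a valid subroutine, every output of Algorithm 1 has duality gap at most $\epsilon$. The algorithm opens $\mathcal O(H\log(2GD/\epsilon))$ phases.*

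**Theorem 5.2.** *With $N=\lceil300\Lambda\rceil$, Option I is valid and deterministic. Algorithm 1 then makes $\mathcal O(nW\log(2GD/\epsilon))$ IFO calls.*

The analysis of Option II rests on the cost of one ball test.

**Lemma 5.3.** *If $N\ge1200\alpha^2\Lambda\ln^2n$, then, conditionally on the past, Algorithm 4 makes in expectation*
$$\mathcal O\Big(\Big(n+\frac{\min\{K^2,\alpha\varkappa\}}{N}\Big)\log\frac2\alpha\Big)$$
*IFO calls.*

**Theorem 5.4.** *Let $\alpha\in[K^{-2},1]$ and $N=\lceil n/(\alpha H)+1200\alpha^2\Lambda\ln^2n\rceil$. Then Option II is valid, and the expected number of IFO calls of Algorithm 1 is*
$$\tilde{\mathcal O}\big(n^2/\alpha+n\alpha^2W+H\min\{K^2,\alpha\varkappa\}\big).$$

**Corollary 5.5.** *With a suitable choice of option and parameters, Algorithm 1 outputs a pair with duality gap at most $\epsilon$ at every stage, with probability one. It makes $\tilde{\mathcal O}(\mathsf Q)$ IFO calls in expectation.*

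Both terms of $\mathsf Q$ are necessary, even for a weaker guarantee.

**Theorem 5.6.** *Let $\Lambda\ge10^8$. If $\mu>0$, suppose also that $\mu D\le G/2$ and $\Delta\ge\epsilon$. There is a ball $\mathcal X$ of diameter $D$, in dimension polynomial in $n$ and $GD/\epsilon$, with the following property.*

*Suppose that, on every fixed stream satisfying Assumptions 3.2 and 3.3, each output of a randomized algorithm is $\epsilon$-optimal with probability at least $2/3$. Then the algorithm makes $\Omega(\mathsf Q)$ IFO calls in expectation on some such stream.*

The theorem places no linear-span, memory or running-time restriction on the algorithm.

## 6 CONSEQUENCES FOR CONTINUAL LEARNING

The lower bounds in this section are subject to the conditions of Theorem 5.6.

**Long streams.** When $n\ge W$, the optimal amortized cost is $\tilde\Theta(W)$ calls per task, and the deterministic Option I attains it. Acceleration and randomization give a polynomial gain only on shorter streams.

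**The price of not knowing future tasks.** Let $\mu=\Delta=0$ and $L=\infty$. An $\epsilon$-minimizer of $F_n$ is then $\epsilon$-optimal at every stage. With all tasks available in advance, $\tilde{\mathcal O}(nK^{2/3}+K^2)$ calls therefore suffice (Asi et al., 2021).

For $K^{4/3}\le n\le K^2$, the continual complexity is $\tilde\Theta(n^{5/3}K^{2/3})$, which is larger by a factor of about $n^{2/3}$. For $n\le K^{4/5}$, in contrast, the whole stream costs $\tilde\Theta(K^2)$. Up to logarithms, this is the cost of minimizing one nonsmooth loss.

**Every task versus the average.** Let $\mu>0$ and $\epsilon\le\min\{\mu D^2,G^2/L\}$, so that $\Lambda=L/\mu$. Long streams then cost
$$\tilde\Theta\Big(n\,\frac L\mu\Big(1+\frac\Delta\epsilon\Big)\Big).$$
With the other parameters fixed, protecting every task costs $\tilde\Theta(\epsilon^{-1})$ calls per arrival. The methods cited in Section 1 need only $\tilde{\mathcal O}(\epsilon^{-1/3})$ per arrival for the prefix average.

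## 7 CONCLUSION

We have characterized, up to logarithmic factors and under the conditions of Theorem 5.6, how many first-order calls are needed to keep the worst of a growing set of convex losses nearly optimal. Three questions remain: whether comparable running times are attainable, how the answer changes in small dimension, and what happens between the two extremes, for the average of the $k$ largest losses.

## REFERENCES

S. Agmon. The relaxation method for linear inequalities. *Canad. J. Math.*, 1954.

Anonymous. Efficient stochastic algorithms for continual finite-sum minimax optimization. Manuscript, n.d.

H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Stochastic bias-reduced gradient methods. *NeurIPS*, 2021.

S. Bhattacharya, P. Kiss, T. Saranurak. Dynamic algorithms for packing-covering LPs via multiplicative weight updates. *SODA*, 2023.

Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian. Acceleration with a ball optimization oracle. *NeurIPS*, 2020.

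Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Thinking inside the ball: Near-optimal minimization of the maximal loss. *COLT*, 2021.

Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. A whole new ball game: A primal accelerated method for matrix games and minimizing the maximum of smooth functions. *SODA*, 2024.

X. Chen, C. Papadimitriou, B. Peng. Memory bounds for continual learning. arXiv:2204.10830, 2022.

N. Doikov, Y. Nesterov. Contracting proximal methods for smooth convex optimization. *SIAM J. Optim.*, 2020.

I. Evron, E. Moroshko, R. Ward, N. Srebro, D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? *COLT*, 2022.

C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.

G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Math. Program.*, 2015.

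C. Lemaréchal, A. Nemirovskii, Y. Nesterov. New variants of bundle methods. *Math. Program.*, 1995.

D. Lopez-Paz, M. Ranzato. Gradient episodic memory for continual learning. *NeurIPS*, 2017.

J. Mairal. Incremental majorization-minimization optimization with application to large-scale machine learning. *SIAM J. Optim.*, 2015.

I. Mavrothalassitis, S. Skoulakis, L. T. Dadi, V. Cevher. Efficient continual finite-sum minimization. arXiv:2406.04731, 2024.

T. Motzkin, I. Schoenberg. The relaxation method for linear inequalities. *Canad. J. Math.*, 1954.

A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

S. Shalev-Shwartz, T. Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. *JMLR*, 2013.

A. Vyas, B. Bullins. Online min-max optimization: From individual regrets to cumulative saddle points. arXiv:2602.10565, 2026.

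B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

## APPENDIX

Section A collects elementary facts. Sections B and C prove the upper bounds, and Section D proves the lower bound.

## A ESTABLISHED RESULTS

**Lemma A.1.**

*(a) If $P$ is closed and convex and $u\in P$, then $\|\Pi_P(a)-u\|^2\le\|a-u\|^2-\operatorname{dist}(a,P)^2$.*

*(b) For $x,z\in\mathcal X$, we have $0\le f_j(z)-\ell_j(z;x)\le e(\|z-x\|)$, where $e(t)=\min\{2Gt,Lt^2/2\}$.*

*(c) If $\varphi$ is $L'$-smooth on $\mathbb R^d$ and $A\le\varphi$ is affine with slope $g$, then $\|\nabla\varphi(p)-g\|^2\le2L'(\varphi(p)-A(p))$.*

Parts (a) and (b) are standard. Part (c) is the descent lemma applied to the nonnegative function $\varphi-A$.

**Lemma A.2.** *The function $\sigma$ is convex and coordinatewise increasing, and $\nabla\sigma(t)\in\mathcal Y_i$. It satisfies $\max_jt_j-\eta/2\le\sigma(t)\le\max_jt_j$. For $\delta\in[0,\tau]^i$,*
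$$\sigma(t+\delta)-\sigma(t)\le\min\{\tau,\;2\langle\nabla\sigma(t),\delta\rangle\}.$$

*Proof.* Only the last claim needs comment. With $q=\nabla\sigma(t)$, its left side equals $\tau\ln\sum_jq_je^{\delta_j/\tau}$. Now use $e^u\le\min\{e,1+2u\}$ on $[0,1]$. $\square$

**Lemma A.3.** *Let $\rho,\nu>0$. Let $h$ be the maximum of zero and finitely many affine functions whose slopes have norm at most $\sqrt2/\rho$. Its Moreau envelope*
$$\tilde h(x)=\min_{x'}\Big\{h(x')+\frac{\|x'-x\|^2}{2\nu\rho^2}\Big\}$$
*is convex, $\sqrt2/\rho$-Lipschitz and $1/(\nu\rho^2)$-smooth, and $\max\{0,h-\nu\}\le\tilde h\le h$. Deleting affine functions whose values at $x$ are below $h(x)-4\nu$ changes neither $\tilde h(x)$ nor $\nabla\tilde h(x)$.*

*Proof.* The first assertions are standard. Let $h'$ be the function after deletion, and let $x'$ be its proximal point at $x$. Since $\|x'-x\|\le\sqrt2\nu\rho$, every affine function changes by at most $2\nu$ between these points. Hence $h(x')=h'(x')$. As $h\ge h'$, the point $x'$ is also the proximal point of $h$. The two envelopes therefore have the same value and gradient at $x$. $\square$

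## B ANALYSIS OF THE CONTINUAL LEVEL METHOD

### B.1 SUPPORTING LEMMA

Every phase has $\eta\ge\epsilon/3$. The definition of $R$ therefore gives
$$G^2R^2/\eta^2\le72K^2,\qquad LR^2/\eta\le24\varkappa.\tag{3}$$

**Lemma B.1.** *If $b\ge1$ and $N\ge300\alpha^2\Lambda b^2$, then $e(\alpha s)\le\eta/b$.*

*Proof.* If $\Lambda=K^2$, then (3) gives $2G\alpha s/\eta\le2\sqrt{72/300}/b\le1/b$. If $\Lambda=\varkappa$, it gives $L\alpha^2s^2/(2\eta)\le12/(300b^2)\le1/b$. $\square$

### B.2 PROOF OF LEMMA 5.1

**Correctness.** We show by induction that $\mathrm{lb}\le\min_{\mathcal X}\underline F$. This holds initially because of the first cut.

When a phase opens, both $x$ and every $u\in U$ satisfy $\underline F\le\mathrm{lb}+3\eta$. If $\mu>0$, strong convexity places both within $\sqrt{6\eta/\mu}$ of the minimizer of $\underline F$ on $\mathcal X$. In every case, $U\subseteq\mathbb B(a,R)$ for the initial anchor.

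Suppose that the phase halts while some $u$ remains in $U$. This $u$ belongs to every set passed to Move during the phase, so the halt occurs at the $N$-th move. By Lemma A.1(a), each of the $N$ projections decreases the squared distance to $u$ by more than $s^2$. This is impossible because $Ns^2=R^2$. Thus $U$ is empty, and setting $\mathrm{lb}=v$ preserves the invariant.

At an output, $F_i(\hat x_i)\le\mathrm{lb}+2\eta\le\mathrm{lb}+\epsilon$. The minimax theorem gives
$$\min_{z\in\mathcal X}\sum_j(\hat y_i)_jf_j(z)\ge\min_{z\in\mathcal X}\sum_j(\hat y_i)_j\underline f_j(z)=\min_{\mathcal X}\underline F\ge\mathrm{lb}.$$
The duality gap is therefore at most $\epsilon$.

**Number of phases.** Put $g=F_i(x)-\mathrm{lb}$. We have $F_i(x)\le F_1^*+2GD$ and $\mathrm{lb}\ge F_1^*-GD$, so
$$0\le g\le3GD.\tag{4}$$
A phase opened with $g>\epsilon$ multiplies $g$ by at most $2/3$, whether it halts or returns a point. A phase opened with $g\le\epsilon$ either ends the stage or decreases $g$ by $\epsilon/3$. Each stage thus opens $\mathcal O(\log(2GD/\epsilon))$ phases.

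A stage $i>1$ opens a phase only if the phase it inherited halts, which raises $\mathrm{lb}$ by $\epsilon/3$. After stage 1, $\mathrm{lb}$ lies in $[F_1^*-\epsilon,F_n^*]$. At most $\min\{n,4+3\Delta/\epsilon\}\le4H$ stages therefore open phases. $\square$

### B.3 PROOF OF THEOREM 5.2

Since $\ell_j(\cdot;a)\le\underline F$, we have $U\subseteq P$. Lemma A.1(b) and Lemma B.1 with $\alpha=b=1$ show that every point of $P\cap\mathbb B(a,s)$ has $F_i\le v+\eta$. Hence Option I is valid.

A phase queries at most $N$ anchors, at a cost of at most $n$ calls each. Lemma 5.1 completes the proof. $\square$

## C ANALYSIS OF THE ACCELERATED METHOD

### C.1 PROOF OF LEMMA 5.3

Let $\mathcal B=\mathcal X\cap\mathbb B(a,s)$ and $\lambda=2\gamma/s^2$. The initial cuts, Lemma A.1(b), and Lemma B.1 with $b=2\ln n$ give
$$0\le\varphi_j-m_j\le\tau\quad\text{on }\mathcal B\tag{5}$$
throughout the test. Put $M^*=\min_{\mathcal B}\Psi_\varphi$. The value $M$ never decreases, and Lemma A.2 gives $0\le M^*-M\le\tau$. Define
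$$\Gamma=\frac{\alpha^2}{\lambda}\min\Big\{\frac{8G^2}{\gamma},2L\Big\}=s^2\min\Big\{\frac{256G^2}{\eta^2},\frac{8\alpha L}{\eta}\Big\}.$$
By (3), $\Gamma=\mathcal O(\min\{K^2,\alpha\varkappa\}/N)$.

Call an iteration that reaches step 4 *good* if $\sigma(\varphi(p))\le\theta+2\gamma$, and *bad* otherwise. A good iteration ends the test with probability $1/n$. The expected number of good iterations is therefore at most $n$.

**The model error in a bad iteration.** Write
$$E=\sigma(\varphi(p))-\sigma(m(p)),\qquad\delta_j=\varphi_j(p)-m_j(p),\qquad\bar\delta=\sum_jq_j\delta_j.$$
Since $\sigma(m(p))\le M\le\theta+\gamma$, we have $E>\gamma$. Also, $M^*\le\Psi_\varphi(p)=M+E$. Together with (5) and Lemma A.2, this yields
$$\max\{\gamma,M^*-M\}\le E\le2\bar\delta.\tag{6}$$

By the optimality of $p$ and the subdifferential chain rule, there are $g_j\in\partial m_j(p)$ such that
$$\Big\langle\sum_jq_jg_j+\lambda(p-a),\,z-p\Big\rangle\ge0\quad\text{for all }z\in\mathcal B.\tag{7}$$
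Let $d_j=\nabla\varphi_j(p)-g_j$. All cuts of $\varphi_j$ used here have slopes of norm at most $\alpha G$, so $\|d_j\|^2\le4\alpha^2G^2$. The affine function $m_j(p)+\langle g_j,\cdot-p\rangle$ lies below $\varphi_j$ on $\mathbb R^d$. When $L<\infty$, Lemma A.1(c) therefore also gives $\|d_j\|^2\le2\alpha^2L\delta_j$. Using $\gamma\le2\bar\delta$, we obtain
$$\sum_jq_j\|d_j\|^2\le\lambda\Gamma\bar\delta.\tag{8}$$

**The effect of one cut.** Suppose that index $j$ is drawn, giving the model $m'$ and the minimum $M'$. For each $t\in[0,1]$,
$$m'_j(z)\ge m_j(p)+\langle g_j,z-p\rangle+t\big(\delta_j+\langle d_j,z-p\rangle\big).$$
For the other indices the same inequality holds with $t=0$. Convexity of $\sigma$ and (7) imply, for $z\in\mathcal B$,
$$\Psi_{m'}(z)\ge M+tq_j\big(\delta_j+\langle d_j,z-p\rangle\big)+\frac\lambda2\|z-p\|^2\ge M+tq_j\delta_j-\frac{t^2q_j^2\|d_j\|^2}{2\lambda}.$$
Choose $t=\omega/\pi_j$ with $\omega=1/(2(n+\Gamma))$. This is allowed because $\pi_j\ge1/(2n)$. Averaging over $j$, and using $q_j\le2\pi_j$, (8) and (6), gives
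$$\mathbb E[M'-M]\ge\omega\bar\delta-\omega^2\Gamma\bar\delta\ge\frac{\omega\bar\delta}{2}\ge\frac{E}{8(n+\Gamma)}.$$

**Counting iterations.** The quantity $Z=\ln(M^*-M+\gamma)$ never increases. It stays in an interval of length $\ln(1+\tau/\gamma)\le\ln(1+3/\alpha)$. In a bad iteration, (6) shows that $Z$ decreases by at least
$$\frac{M'-M}{M^*-M+\gamma}\ge\frac{M'-M}{2E}.$$
Its conditional expected decrease is thus at least $1/(16(n+\Gamma))$. Summing over iterations, the expected number of bad ones is at most $16(n+\Gamma)\ln(1+3/\alpha)$.

Initialization costs at most $n$ calls, and each iteration costs at most two in conditional expectation. $\square$

### C.2 PROOF OF THEOREM 5.4

**Validity.** By Lemma A.2, a point returned by Algorithm 3 has $F_i(w)\le v+\eta$.

Suppose that Algorithm 4 returns a set $P$. On $\mathcal B$ we have $\sigma(m(z))\ge M-\gamma>\theta$, so $P$ misses $\mathbb B(a,s)$. Now let $u\in U$. Every stored cut of $f_j$ is at most $f_j(w)$ at $w$ and at most $v$ at $u$. Hence $m_j(u)\le(1-\alpha)f_j(w)+\alpha v$. Lemma A.2 gives
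$$\sigma(m(u))\le(1-\alpha)\sigma(f(w))+\alpha v=\theta,$$
so $U\subseteq P$.

**Cost.** Let $g=\sigma(f(w))-v$. When a ball test is run, $g>\eta/2$, so $2\gamma\le\alpha g/2$. If the test returns a point, the new value of $g$ is at most
$$(1-\alpha)g+2\gamma\le(1-\alpha/2)g.$$
By (4), this happens $\tilde{\mathcal O}(1/\alpha)$ times in one run of Algorithm 3.

The number of runs is at most $n$ plus the number of phases, hence $\tilde{\mathcal O}(n)$ by Lemma 5.1. At most $N$ tests per phase return a set. There are consequently $\tilde{\mathcal O}(n/\alpha+HN)=\tilde{\mathcal O}(HN)$ tests in every execution. The same bound holds for the number of full evaluations outside the tests. By Lemma 5.3, the expected total cost is
$$\tilde{\mathcal O}\big(nHN+H\min\{K^2,\alpha\varkappa\}\big).$$
Substituting $N$, and noting that $n/(\alpha H)\ge1$, proves the theorem. $\square$

### C.3 PROOF OF COROLLARY 5.5

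If $W\le n$, then $\mathsf Q\ge nW$, and Theorem 5.2 applies.

Otherwise, put $\alpha_0=(n/W)^{1/3}\in[K^{-2/3},1]$ and use Theorem 5.4.

- If $HK^2\le n\sqrt{H\varkappa}$, take $\alpha=\alpha_0$. The cost is $\tilde{\mathcal O}(n^{5/3}W^{1/3}+HK^2)$.
- If $HK^2>n\sqrt{H\varkappa}$, take $\alpha=\min\{\alpha_0,n/\sqrt{H\varkappa}\}$. This is admissible because $n/\sqrt{H\varkappa}>n^2/(HK^2)\ge K^{-2}$. The cost is $\tilde{\mathcal O}(n^{5/3}W^{1/3}+n\sqrt{H\varkappa})$.

Lemma 5.1 gives correctness in all cases. $\square$

## D PROOF OF THE LOWER BOUND

Dividing the losses by $\epsilon$, we assume $\epsilon=1$. Then $\mu\bar D^2\le1$. Since $\varkappa\ge10^8$, we also have $\mu\le L/2$.

The early tasks will contain many dormant subproblems, called blocks. Each later task activates one block, and only that task reveals where the block begins.

### D.1 THE HARD STREAMS

Put
$$c=10^{-8},\qquad m=\lfloor n/2\rfloor,\qquad H'=\min\{\lfloor n/4\rfloor,\,1+\lfloor\Delta/64\rfloor\}=\Theta(H).$$
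Let $k,T\ge1$ be integers, chosen later, with $B:=kH'\le n/4$. Points are written $(\xi,x)\in\mathbb R\times\mathbb R^{d'}$, and $\mathcal X$ is the ball of radius $D/2$ about the origin.

Block $b\in[B]$ has a root vector $u_b$ and one or more ordered *lists* of $T$ affine *pieces*. Each piece introduces one new vector and has an *owner* in $[m]$. All these vectors together form a uniformly random orthonormal family in $\mathbb R^{d'}$. Write
$$z(u)=\langle u,x\rangle/\rho,\qquad\rho^2=\max\{36/G^2,\;2/(\nu L)\}.$$
We use two constructions.

- **Type I.** Set $\nu=1$ and $\zeta=13T$. Each block has one list, whose $t$-th piece is $z(u_{b,t-1})-z(u_{b,t})-5$, with $u_{b,0}=u_b$. The owners are independent and uniform. We require $kT^3\le c\Lambda$.
- **Type II.** Set $\nu=1/T$ and $\zeta=13$. Each block has one list for every $j\in[m]$, owned entirely by $j$. Its $t$-th piece is $z(u_b)-z(u_{b,j,t})-5t/T$. We require $kmT\le cK^2$ and $kmT^2\le c\varkappa$.

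Let $V$ be the number of vectors in a block. Then $V\le2T$ in Type I and $V\le2mT$ in Type II. The requirements give, in both cases,
$$kV(8\zeta\rho)^2\le72\cdot104^2c\,\bar D^2\le\bar D^2/16.\tag{9}$$

Let $h_j$ be the maximum of zero and all pieces owned by $j$, and let $r_b=\max\{0,8-z(u_b)/\zeta\}$. A tilde denotes the envelope of Lemma A.3. Set
$$\beta=G/4,\qquad v_b=4\lfloor(b-1)/k\rfloor,\qquad\xi_b=v_b/\beta.$$
Then $v_b\le\Delta/16$, $\xi_b\le D/4$ and $\mu\xi_b\le\beta/2$.

Every loss is $\frac\mu2(\xi^2+\|x\|^2)$ plus one of the following, in this order:

1. the zero function;
2. the $m$ *carriers* $\beta\xi+\tilde h_j(x)$;
3. the $B$ *triggers* $2v_b-\beta\xi+\tilde r_b(x)$;
4. the zero function, until the stream has length $n$.

**Lemma D.1.** *These streams satisfy Assumptions 3.2 and 3.3. At the stage of trigger $b$, every $1$-optimal point has $z(u)\ge1$ for the last vector $u$ of each list in block $b$.*

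*Proof.* The losses are $\mu$-strongly convex. Their smoothness is at most $\mu+1/(\nu\rho^2)\le L$. Their gradient norms on $\mathcal X$ are at most $\mu D/2+\beta+\sqrt2/\rho\le G$.

Let $i$ be the stage of trigger $b$, and let $\Phi$ be $F_i$ without the common quadratic term. Consider the point $(\xi_b,x^\circ)$, where $x^\circ$ is $8\zeta\rho$ times the sum of all vectors in the $k$ blocks $b'$ with $v_{b'}=v_b$. By (9), it lies in $\mathcal X$.

At this point every piece is negative, so every carrier equals $v_b$. Triggers with $v_{b'}=v_b$ also equal $v_b$. Earlier triggers are at most $2(v_b-4)-v_b+8=v_b$. Therefore
$$F_i^*\le v_b+\frac\mu2\xi_b^2+\frac{\mu\bar D^2}{32}.\tag{10}$$
The right side is at most $5\Delta/64+\mu\bar D^2/32\le\Delta$, because $\Delta\ge1$ when $\mu>0$. Since $F_1^*=0$ and the final padding does not change the objective, Assumption 3.3 holds.

Comparing any carrier $j$ with trigger $b$ gives, at every point,
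$$\Phi-v_b\ge\beta|\xi-\xi_b|,\qquad\Phi-v_b\ge\tfrac12(\tilde h_j+\tilde r_b).$$
At a $1$-optimal point, (10) implies
$$\Phi-v_b\le\frac{33}{32}+\frac\mu2(\xi_b^2-\xi^2)\le\frac{33}{32}+\mu\xi_b|\xi-\xi_b|\le\frac{33}{32}+\frac12(\Phi-v_b).$$
Thus $\Phi-v_b\le3$, so $\tilde h_j,\tilde r_b\le6$ and $h_j,r_b\le7$ for all $j$. In particular, $z(u_b)\ge\zeta$.

In Type I, the coordinate falls by at most $12$ at each of the $T$ pieces, starting from at least $13T$. In Type II, the last piece of each list gives $z(u)\ge13-12$. $\square$

### D.2 THE INFORMATION BOUND

**Lemma D.2.** *For a sufficiently large $d'$, polynomial in $n$ and $GD$, every algorithm as in Theorem 5.6 makes more than $Q:=BmT/400$ calls in expectation on some stream of the given type.*

*Proof.* Suppose otherwise, and draw the stream at random. Stop the algorithm when it attempts to exceed $20Q$ calls, and let it output the origin from then on. By Markov's inequality, this happens with probability at most $1/20$.

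For some block $b^*$, the expected number of calls at the stage of its trigger is at most $mT/400$. That number exceeds $mT/20$ with probability at most $1/20$.

**A simulated oracle.** Initially, all vectors and pieces are hidden. Revealing a piece also reveals the vector that it introduces. The simulation follows three rules.

- When trigger $b$ arrives, reveal $u_b$ and everything in earlier blocks. Block $b$ becomes the current block.
- When carrier $j$ is queried, reveal the first hidden piece of a list in the current block if $j$ owns that piece. At most one piece is revealed. Then answer as if $h_j$ contained only its revealed pieces.
- Answer all other queries exactly.

The simulated history depends only on the algorithm's coins, the owners and the revealed vectors. Conditionally on these, each hidden vector is uniform on the unit sphere orthogonal to the revealed ones. At the next query or output, it therefore satisfies
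$$\mathbb E[z(u)^2]\le\frac{D^2}{4\rho^2(d'-BV)}.$$

Let $\mathcal E$ be the event that every query and output has $|z(u)|<\nu/2$ for all vectors $u$ hidden when that point is produced. Chebyshev's inequality and a union bound give
$$\Pr[\mathcal E^c]\le\frac{(20Q+n)BVD^2}{\nu^2\rho^2(d'-BV)}.$$
This is at most $1/20$ for a polynomially large $d'$, since $\rho\ge6/G$ and $1/\nu\le T\le K^2$.

**On $\mathcal E$, the simulated and real executions coincide.** We argue by induction over calls. Consider a piece of $h_j$ omitted from a simulated answer.

If both of its vectors were hidden before the call, its value is less than $\nu-5\nu=-4\nu$. This covers all future blocks. It also covers the current block in Type I, because the first hidden piece would have been revealed had $j$ owned it.

In the current block of Type II, the omitted piece comes after the piece revealed by this call. The vectors introduced by both pieces were hidden before the call. The omitted piece is therefore lower than the revealed one by more than $5\nu-\nu=4\nu$.

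By Lemma A.3, the omissions change neither the value nor the gradient.

**Completing a block is expensive.** By Lemma D.1, on $\mathcal E$ the output at trigger $b^*$ can be $1$-optimal only if all lists of that block have been fully revealed. In Type II, this takes at least $mT$ calls during the stage.

In Type I, the simulation does not use the owner of a piece until that piece is the first hidden one in the current block. From then until the piece is revealed, it only compares the owner with the queried index. Hence the piece is revealed within the next $m/10$ calls of the stage with probability at most $1/10$. Call it *quick* if this happens.

The expected number of quick pieces in block $b^*$ is at most $T/10$. Completing the list within $mT/20$ calls requires at least $T/2$ quick pieces. This has probability at most $1/5$.

In both types, the output of the original algorithm at trigger $b^*$ is therefore $1$-optimal with probability at most
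$$\frac1{20}+\frac1{20}+\frac1{20}+\frac15<\frac23,$$
a contradiction. $\square$

### D.3 PROOF OF THEOREM 5.6

For Type I, take
$$k=\Big\lfloor\min\Big\{c\Lambda,\frac n{4H'}\Big\}\Big\rfloor,\qquad T=\big\lfloor(c\Lambda/k)^{1/3}\big\rfloor.$$
Both are at least $1$. Lemma D.2 gives the lower bound
$$\Omega\big(nH'k^{2/3}\Lambda^{1/3}\big)=\Omega\big(n\min\{W,n^{2/3}W^{1/3}\}\big),$$
which is the first term of $\mathsf Q$.

For Type II, take
$$k=\Big\lfloor\frac n{4H'}\Big\rfloor,\qquad T=\Big\lfloor\min\Big\{\frac{cK^2}{km},\sqrt{\frac{c\varkappa}{km}}\Big\}\Big\rfloor,$$
and note that $km=\Theta(n^2/H)$. If $T\ge1$, Lemma D.2 gives
$$\Omega(H'kmT)=\Omega\big(\min\{HK^2,n\sqrt{H\varkappa}\}\big),$$
which is the second term.

If $T=0$, then $c\Lambda<km$, so $W=\mathcal O(n^2)$. The second term of $\mathsf Q$ is at most $W$ when $\Lambda=K^2$, and at most $n\sqrt W$ when $\Lambda=\varkappa$. In either case it is at most $nW$, and it is also $\mathcal O(n^{4/3}W^{1/3})$. The first term then dominates it.

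The larger of the two lower bounds is thus $\Omega(\mathsf Q)$. $\square$
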